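\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\tA}{\tilde A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\bz}{\bm z}
\newcommand{\bx}{\bm x}
\newcommand{\be}{\bm\eta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{A converse Lyapunov small-gain theorem for positive boundary control systems on $L^p$ spaces with an energy inequality}
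\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear boundary control systems, with possibly infinitely many couplings, whose state and boundary spaces are $L^p$ spaces with the same exponent $1\le p<\infty$. We assume an energy inequality whose constants may be arbitrarily large. For positive systems, we prove that the spectral small-gain condition holds if and only if a weighted $L^p$ norm, with a weight bounded above and away from zero, satisfies a strict dissipation inequality. The energy inequality is necessary for such a weight to exist. The weighted norm gives well-posedness and exponential input-to-state stability with explicit constants, also when the couplings pass through pointwise nonlinear contractions. Under the same assumptions we prove a bounded real lemma with weighted storage. As a special case, a positive quasi-contractive semigroup on $L^p$ with negative spectral bound becomes strictly contractive after an equivalent change of density. Without positivity, the exact criterion is a stationary a priori estimate. We apply the results to infinite kinetic networks with delays and scattering.
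\end{abstract}

\section{Introduction}

Transport, diffusion and delay equations on networks interact through their boundary values, and disturbances often enter at the same places. Input-to-state stability (ISS) \cite{Sontag} quantifies the effect of such disturbances, and small-gain theorems deduce it from properties of the components. For infinite networks of ordinary differential equations with linear gains, Kawan et al.\ \cite{KMSNZ} proved a small-gain theorem with two conclusions. If the gain operator has spectral radius less than one, then the network is exponentially ISS. Moreover, a weighted sum of the Lyapunov functions of the subsystems is a coercive ISS Lyapunov function. Nonlinear gains are treated in \cite{MKG}.

El Gantouh, Zheng, Zhu and Li \cite{EZZL} recently obtained a counterpart of the first conclusion for boundary couplings. They consider positive systems $\dot z=\tA z$, $Gz=Pz+Ku$ on Banach lattices and characterize exponential ISS by the spectral small-gain condition
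\begin{equation}\label{SGC}
s(A)<0\qquad\text{and}\qquad r(PD_0)<1 .
\end{equation}
Here $A$ governs the uncoupled dynamics and $PD_0$ is the static gain of the loop. Their main hypothesis is an inverse estimate $\|R(\lambda,A)x\|\ge c\|x\|$ for $x\ge0$. Related well-posedness and stability results are in \cite{BE,EM,EZZ}. These results rest on perturbation theory, and the ISS estimate of \cite{EZZL} contains the unknown decay constants of the closed-loop semigroup.

The present paper concerns the second conclusion. For partial differential equations, the natural analogue of a weighted sum is a functional
\[
V_w(z)=\int w\,|z|^p,\qquad 0<\inf w\le\sup w<\infty .
\]
Such functionals are a basic tool for hyperbolic systems \cite{BC}. The weight is usually found by an ansatz; an existence criterion for $2\times2$ systems is given in \cite{BC11}. The converse theorems and bounded real lemmas in infinite dimensions \cite{BM,BHK,MS} do not prescribe this local form. For matrices much more is known. Barker, Berman and Plemmons \cite{BBP} characterized diagonal Lyapunov functions by duality, every stable Metzler matrix has one, and Tanaka and Langbort \cite{TL} and Rantzer \cite{Rantzer} proved bounded real lemmas with diagonal storage for positive systems.

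The classical weight for a positive system is $\psi/\phi^{p-1}$, where $\phi$ and $\psi$ are positive supersolutions of the stationary equation and of its adjoint. For partial differential equations this is the relative entropy method \cite{MMP}. On an infinite network, or near a boundary, this ratio need not be bounded above or away from zero, and then it does not control the norm of the state space. A duality argument meets a different obstacle. If $d$ denotes the pointwise rate of change of $|z|$, duality requires a bound for $\|z\|^p$ by $\int|z|^{p-1}d_-$, whereas \eqref{SGC} gives a bound by $\int d_-^{\,p}$. For $p>1$ the second integral can be arbitrarily larger than the first.

We remove this obstacle by subtracting from $z$ a corrector that solves a nonlinear resolvent equation (Lemma~\ref{lem:corr}). The corrector is controlled by the first integral, and after the subtraction so is the second integral. This is the main new step. The weight then comes from a separation argument of the type used in Maurey's factorization theorems \cite{Maurey} and in robust control \cite{MT,Shamma}. Apart from the standard hypotheses on boundary control systems, the only structural assumption is an energy inequality, of the kind obtained from one integration by parts.

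We work throughout with state and boundary spaces that are $L^p$ spaces with a common exponent $p\in[1,\infty)$. Our contributions are as follows.
\begin{itemize}
\item[(i)] A positive system satisfies a strict weighted dissipation inequality if and only if it satisfies the energy inequality and \eqref{SGC}. This gives well-posedness and an ISS estimate whose constants depend only on the energy inequality and the stationary problem. Without positivity, the same equivalence holds with a stationary a priori estimate in place of \eqref{SGC}.
\item[(ii)] For positive systems with the energy inequality, we extend the bounded real lemma of \cite{TL} to unbounded operators and to all such $p$. For quasi-contractive semigroups we also strengthen Weis's theorem \cite{Weis}: each growth rate above the spectral bound of a positive semigroup is attained, with constant one, in an equivalent weighted norm.
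\item[(iii)] We obtain weighted Lyapunov functionals for the kinetic networks of \cite{EZZL} whenever the spectral condition holds. We allow every $p\in[1,\infty)$, scattering inside the edges, and arbitrarily short edges.
\end{itemize}

Section~\ref{sec:pre} collects preliminaries. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:app} treats kinetic networks, and Appendix~\ref{sec:tech} contains three technical lemmas.

\medskip\noindent\textbf{Notation.}
We fix $p\in[1,\infty)$ and real spaces $X=L^p(\Omega,\mu)$ and $Y=L^p(\Sigma,\nu)$ over $\sigma$-finite measure spaces. The case $Y=\{0\}$ is allowed. We write $f_\pm=\max\{\pm f,0\}$, and inequalities between functions hold almost everywhere. The resolvent, spectral bound and spectral radius are denoted by $R(\lambda,\cdot)$, $s(\cdot)$ and $r(\cdot)$; spectral notions refer to the complexification. For a tuple $\bx=(x_1,\dots,x_n)$ of $L^p$ functions we put
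\[
|\bx|=\Big(\sum_k|x_k|^p\Big)^{1/p},\qquad \|\bx\|^p=\int|\bx|^p=\sum_k\|x_k\|^p .
\]
Linear operators act on tuples componentwise.

\section{Preliminaries}\label{sec:pre}

\subsection{A review of positive operators and semigroups}

We use the following standard facts; see \cite{BFR,EN}. An everywhere defined positive operator $S$ between Banach lattices is bounded. The norm and the spectral radius are monotone on positive operators, and $r(S)<1$ if and only if $I-S$ has a positive inverse. Since $|\bx|$ is the supremum of $\sum c_kx_k$ over the unit ball of the dual of $\ell^p_n$, a positive operator between $L^p$ spaces satisfies
\begin{equation}\label{vec}
|S\bx|\le S|\bx| .
\end{equation}
If $A$ generates a $C_0$-semigroup $T$, then $T(t)x=\lim_k(I-\frac tkA)^{-k}x$ (Euler's formula). If $T$ is positive, then $R(\lambda,A)$ is positive and decreasing for $\lambda>s(A)$.

We also use the Crandall--Liggett theorem \cite{CL}. Let $\cA$ be a densely defined, possibly nonlinear, operator on a Banach space. Suppose that $(I-h\cA)^{-1}$ is everywhere defined and nonexpansive for each $h>0$. Then $\lim_k(I-\frac tk\cA)^{-k}x$ exists for all $x$ and defines a strongly continuous semigroup of nonexpansive maps.

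\subsection{Preliminaries on boundary control systems}

Let $\tA:D(\tA)\subset X\to X$ and $G,P:D(\tA)\to Y$ be linear. The following hypotheses are in force in Sections~\ref{sec:pre}--\ref{sec:proof}.
\begin{itemize}
\item[\bf(H1)] $A:=\tA|_{\ker G}$ generates a $C_0$-semigroup $T$ on $X$.
\item[\bf(H2)] $G$ is surjective.
\end{itemize}
For real $\lambda\in\rho(A)$, the problem $\tA z=\lambda z$, $Gz=y$ has a unique solution $z=D_\lambda y$. This defines the Dirichlet operator \cite{Greiner}. Put $J_h=(I-hA)^{-1}$ whenever $1/h\in\rho(A)$. By uniqueness,
\begin{align}
z&=J_h(z-h\tA z)+D_{1/h}Gz,&&z\in D(\tA),\label{step}\\
D_\alpha&=D_\lambda+(\lambda-\alpha)R(\alpha,A)D_\lambda,&&\alpha,\lambda\in\rho(A)\cap\R.\label{dir}
\end{align}

\begin{definition}
The system $(\tA,G,P)$ is \emph{positive} if $T$ is positive, $D_\lambda\ge0$ for all large $\lambda$, and $Pz\ge0$ whenever $0\le z\in D(\tA)$.
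\end{definition}

For a positive system, \eqref{dir} shows that $D_\lambda$ and $PD_\lambda$ are positive and decreasing for $\lambda>s(A)$. The same holds for $PR(\lambda,A)$. In particular, all these operators are bounded.

\subsection{Weighted functionals}

A \emph{weight} is a nonnegative $L^\infty$ function. It is \emph{coercive} if it is bounded away from zero. For weights $w$ on $\Omega$ and $m$ on $\Sigma$, put
\[
V_w(x)=\int w|x|^p\dd\mu,\qquad \|y\|_m^p=\int m|y|^p\dd\nu .
\]
For $\bz\in D(\tA)^n$ and $h>0$, let
\[
d_h(\bz)=\frac{|\bz|-|\bz-h\tA\bz|}{h},\qquad g_h(\bz)=\frac{|\bz|^p-|\bz-h\tA\bz|^p}{h}.
\]
By convexity, both quotients increase as $h\downarrow0$. Their limits $d(\bz)$ and $g(\bz)$ are the pointwise rates of change of $|\bz|$ and $|\bz|^p$. Since $|d_h(\bz)|\le|\tA\bz|$, dominated convergence gives $d_h\to d$ in $L^p$ and $g_h\to g$ in $L^1$. With the convention $0^0=1$,
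\begin{equation}\label{gsum}
g(\bz)=p|\bz|^{p-1}d(\bz)=\sum_kg(z_k).
\end{equation}
For $z\in D(\tA)$ we define $\dot V_w(z)=\int w\,g(z)\dd\mu$. When $p>1$, this is the usual expression $p\int w|z|^{p-1}\operatorname{sgn}(z)\tA z\dd\mu$. From $g_h\le g$ we get
\begin{equation}\label{conv}
V_w(z)\le V_w(z-h\tA z)+h\dot V_w(z),\qquad h>0 .
\end{equation}

\section{Problem statement and main results}\label{sec:main}

Let $U$ be a Banach space and $K\in\cL(U,Y)$. We study
\begin{equation}\label{sys}
\begin{cases}
\dot z(t)=\tA z(t),& t>0,\quad z(0)=z_0,\\
Gz(t)=\Theta(Pz(t))+Ku(t),& t>0.
\end{cases}
\end{equation}
Here $\Theta:Y\to Y$ is a \emph{pointwise contraction}: $\Theta(0)=0$ and $|\Theta(y)-\Theta(\hat y)|\le|y-\hat y|$. This covers saturations and changes of sign in the individual couplings. The choice $\Theta=I$ gives the system of \cite{EZZL}, whose unforced dynamics are governed by $\cA:=\tA|_{\ker(G-P)}$.

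\begin{definition}
Two coercive weights $w$ on $\Omega$ and $m$ on $\Sigma$ form a \emph{Lyapunov pair} if, for some $\eps>0$,
\begin{equation}\tag{L}\label{L}
\dot V_w(z)+\eps\big(\|z\|^p+\|Gz\|^p\big)\le\|Gz\|_m^p-\|Pz\|_m^p,\qquad z\in D(\tA).
\end{equation}
\end{definition}

The right-hand side is the weighted inflow minus the weighted outflow, and it vanishes when $Gz=Pz$. \emph{Our question is which systems have a Lyapunov pair, and in particular whether the spectral condition \eqref{SGC} produces one.}

We first record what a Lyapunov pair provides. For $y\in Y$, let $\cA_y$ be the restriction of $\tA$ to $\{z:Gz=\Theta(Pz)+y\}$. For a constant input $u$, the \emph{mild solution} of \eqref{sys} is $\lim_k(I-\frac tk\cA_{Ku})^{-k}z_0$. For step inputs it is defined by concatenation. For $u\in L^p_{\rm loc}(\R_+;U)$ it is the locally uniform limit along step functions that tend to $u$ in $L^p_{\rm loc}$. We call \eqref{sys} \emph{well-posed} if these limits exist for all $z_0\in X$, are continuous in $t$, and do not depend on the approximating sequence.

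\begin{theorem}\label{thm:wp}
Let $(w,m)$ be a Lyapunov pair, and let $\bar c\ge\eps$ be an upper bound for $w$ and $m$. Put $a=\eps/\bar c$ and $b=(p/\eps)^{p-1}\bar c^{\,p}$. Then, for $z\in D(\tA)$ and $y\in Y$,
\begin{equation}\label{isslf}
|Gz|\le|Pz|+|y|\quad\Longrightarrow\quad \dot V_w(z)\le-aV_w(z)+b\|y\|^p .
\end{equation}
For every pointwise contraction $\Theta$, system \eqref{sys} is well-posed, and any two mild solutions satisfy
\begin{equation}\label{incr}
V_w(z(t)-\hat z(t))\le e^{-at}V_w(z_0-\hat z_0)+b\int_0^te^{-a(t-s)}\|Ku(s)-K\hat u(s)\|^p\dd s .
\end{equation}
For $\Theta=I$, the operator $\cA$ generates a uniformly exponentially stable $C_0$-semigroup, and mild solutions are given by the variation of constants formula.
\end{theorem}

Taking $\hat z=0$ in \eqref{incr} and using H\"older's inequality, we get $\|z(t)\|\le C e^{-at/p}\|z_0\|+C_q\|u\|_{L^q(\R_+;U)}$. Thus \eqref{sys} is \emph{exponentially $L^q$-ISS} for every $q\in[p,\infty]$.

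Dividing \eqref{L} by a positive lower bound for $m$ shows that the following \emph{energy inequality} is necessary for a Lyapunov pair to exist.
\begin{itemize}
\item[\bf(E)] There are a coercive weight $w_0$ and a constant $\omega\ge1$ such that
\begin{equation}\label{E}
\dot V_{w_0}(z)+\|Pz\|^p\le\omega\big(V_{w_0}(z)+\|Gz\|^p\big),\qquad z\in D(\tA).
\end{equation}
\end{itemize}
Since $\omega$ may be arbitrarily large, (E) carries no information about stability. Our main result is that, for positive systems, (E) and \eqref{SGC} together are also sufficient.

\begin{theorem}\label{thm:main}
Let $(\tA,G,P)$ be positive. The following are equivalent.
\begin{itemize}
\item[\rm(a)] Condition {\rm(E)} holds, $s(A)<0$, and $r(PD_0)<1$.
\item[\rm(b)] There is a Lyapunov pair.
\end{itemize}
If $r(PD_{\lambda_1})<1$ for some $\lambda_1>s(A)$, they are also equivalent to
\begin{itemize}
\item[\rm(c)] Condition {\rm(E)} holds, and $\cA$ generates a uniformly exponentially stable $C_0$-semigroup.
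\end{itemize}
Suppose that {\rm(a)} holds with $w_0=1$, and put
\begin{equation}\label{M}
M=\|A^{-1}\|+(1+\|D_0\|)(1+\|PA^{-1}\|)\,\|(I-PD_0)^{-1}\|,\qquad \bar c=1+\big(1+(\omega+3)M\big)^p .
\end{equation}
Then one can take $\eps=\frac12$ and $\frac1{2\omega}\le w,m\le\bar c$. For every pointwise contraction $\Theta$, the solutions of \eqref{sys} satisfy
\begin{equation}\label{iss}
\|z(t)\|\le(2\omega\bar c)^{1/p}\Big(e^{-t/(2p\bar c)}\|z_0\|+2p\,\bar c\,\|K\|\,\|u\|_{L^\infty(\R_+;U)}\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:norm}
Replacing $\mu$ by $w_0\mu$ gives an equivalent norm on $X$ and does not change $d$ or $g$. So $w_0=1$ is only a normalization.
\end{remark}

\begin{remark}
For $p=1$, the inverse estimate at a single point $\lambda>s(A)$ implies (E) (Lemma~\ref{lem:inv}). Hence, on $L^1$ spaces, Theorems~\ref{thm:wp} and~\ref{thm:main} contain the ISS characterization of \cite[Thm.~3.2]{EZZL}, without its assumption that $PD_\lambda\to0$ weakly. We do not treat general Banach lattices. Positivity and stability alone do not imply (E); see Example~\ref{ex:noE}.
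\end{remark}

The next result is a bounded real lemma. It shows that weighted norms certify every bound above the static gain.

\begin{theorem}\label{thm:brl}
Let $(\tA,G,P)$ be positive, where $P$ may now take values in an $L^p$ space different from $Y$. For $\gamma>0$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Condition {\rm(E)} holds, $s(A)<0$, and $\|PD_0\|<\gamma$.
\item[\rm(b)] There are a coercive weight $w$ and $\eps>0$ such that
\[
\dot V_w(z)+\eps\big(\|z\|^p+\|Gz\|^p\big)\le\gamma^p\|Gz\|^p-\|Pz\|^p,\qquad z\in D(\tA).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The proof uses $z$ only through the quadruple $(z,\tA z,Gz,Pz)$. It therefore applies to the quadruples $(x,Ax+Bu,u,Cx+Du)$ with bounded positive $B,C,D$, where $D_\lambda$ and $PD_\lambda$ are replaced by $R(\lambda,A)B$ and $CR(\lambda,A)B+D$. For matrices (E) is automatic, and $p=2$ gives the diagonal bounded real lemma of \cite{TL}.
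\end{remark}

The case $Y=\{0\}$ of Theorem~\ref{thm:main} is a statement about semigroups.

\begin{corollary}\label{cor}
Let $T$ be a positive $C_0$-semigroup on $L^p(\Omega,\mu)$ with generator $A$, and suppose that $\|T(t)\|\le e^{\kappa t}$ for all $t\ge0$. If $s(A)<\alpha<\kappa$, there is a weight with
\[
1\le w\le1+2\big(1+4p(\kappa-\alpha)\|R(\alpha,A)\|\big)^p
\]
such that $\|T(t)\|_{\cL(L^p(w\mu))}\le e^{\alpha t}$ for all $t\ge0$.
\end{corollary}

\begin{remark}
For Metzler matrices, this bounds the condition number of a diagonal Lyapunov function independently of the dimension. For fixed $p$, the order of the bound is optimal. Indeed, take $A=-\partial_x+\kappa$ on $L^p(0,l)$ with zero inflow, $\kappa>0$ and $\alpha=0$. Then $\sup_t\|T(t)\|=e^{\kappa l}$ and $\kappa\|R(0,A)\|\le e^{\kappa l}-1$. Any weight that makes $T$ contractive therefore satisfies
\[
\frac{\operatorname{ess\,sup}w}{\operatorname{ess\,inf}w}\ge e^{p\kappa l}\ge\big(1+\kappa\|R(0,A)\|\big)^p,
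\]
and $l$ can be arbitrarily large.
\end{remark}

Finally, we drop positivity. The spectral condition is then replaced by a stationary estimate.
\begin{itemize}
\item[\bf(S)] There is $M\ge0$ such that, for all $n\in\N$ and $\bz\in D(\tA)^n$,
\[
\|\bz\|+\|G\bz\|\le M\Big(\|d(\bz)_-\|+\big\|(|G\bz|-|P\bz|)_+\big\|\Big).
\]
\end{itemize}
The right-hand side measures the interior and boundary sources needed to keep $|\bz|$ from decreasing anywhere. Condition (S) is modelled on the uniform small-gain condition of \cite{MKG,GM}. The tuples play the role of the semidefinite test matrices in \cite{BBP}.

\begin{theorem}\label{thm:signed}
A system $(\tA,G,P)$, positive or not, has a Lyapunov pair if and only if {\rm(E)} and {\rm(S)} hold. If $w_0=1$, one can take $\eps=\frac12$ and
\[
\tfrac1{2\omega}\le w,m\le\tfrac1{2\omega}+\big(1+(\omega+3)M\big)^p .
\]
\end{theorem}

The bounds on the weights are explicit. The weights themselves come from a compactness argument, and we give no formula for them.

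\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:wp}}

We begin with the consequences of \eqref{L} for the uncoupled system.

\begin{lemma}\label{lem:open}
In the setting of Theorem~\ref{thm:wp}, we have $s(A)<0$. For all $h>0$, $\lambda\ge0$, $x\in X$ and $y\in Y$,
\begin{align}
(1+ha)V_w(J_hx)+h\|PJ_hx\|_m^p&\le V_w(x),\label{o1}\\
p\lambda V_w(D_\lambda y)+\eps\|D_\lambda y\|^p+\|PD_\lambda y\|_m^p&\le(1-a)\|y\|_m^p .\label{o2}
\end{align}
In particular, $r(PD_0)<1$.
\end{lemma}

\begin{proof}
On $D(A)$, inequality \eqref{L} gives $\dot V_w(z)\le-aV_w(z)-\|Pz\|_m^p$. With \eqref{conv}, this proves \eqref{o1} whenever $J_h$ exists. Euler's formula yields $V_w(T(t)x)\le e^{-at}V_w(x)$. Hence $s(A)<0$, and $J_h$ exists for all $h>0$.

For $z=D_\lambda y$ we have $\dot V_w(z)=p\lambda V_w(z)$ and $Gz=y$, so \eqref{L} gives \eqref{o2}. Thus $PD_0$ is a strict contraction for the equivalent norm $\|\cdot\|_m$.
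\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
If $|Gz|\le|Pz|+|y|$, then $|Gz|^p-|Pz|^p\le p|Gz|^{p-1}|y|$. By the inequalities of H\"older and Young,
\[
\|Gz\|_m^p-\|Pz\|_m^p\le p\,\bar c\,\|Gz\|^{p-1}\|y\|\le\eps\|Gz\|^p+b\|y\|^p .
\]
Inserting this in \eqref{L} proves \eqref{isslf}.

Next we solve $z-h\cA_yz=x$. By \eqref{step}, this equation is equivalent to $z=J_hx+D_{1/h}\xi$, where
\begin{equation}\label{fix}
\xi=\Theta(PJ_hx+PD_{1/h}\xi)+y .
\end{equation}
By \eqref{o2}, the right-hand side is a contraction in $\xi$ for $\|\cdot\|_m$, with constant $(1-a)^{1/p}<1$. So there is exactly one solution. Let $\hat z$ be the solution for the data $\hat x,\hat y$. Then $|G(z-\hat z)|\le|P(z-\hat z)|+|y-\hat y|$, and \eqref{conv} and \eqref{isslf} give
\begin{equation}\label{res}
(1+ha)V_w(z-\hat z)\le V_w(x-\hat x)+hb\|y-\hat y\|^p .
\end{equation}
In particular, $(I-h\cA_y)^{-1}$ is nonexpansive for the norm $V_w^{1/p}$.

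To see that $\cA_y$ is densely defined, take $x\in D(A)$ and let $h\to0$. We have $J_hx=x+hJ_hAx$, so \eqref{o1} gives
\[
\|PJ_hx\|_m\le\|Px\|_m+h^{1-1/p}V_w(Ax)^{1/p}.
\]
Hence the solution $\xi$ of \eqref{fix} stays bounded, and $D_{1/h}\xi\to0$ by \eqref{o2}. Thus $(I-h\cA_y)^{-1}x\to x$, and the density of $D(\cA_y)$ follows from that of $D(A)$.

The Crandall--Liggett theorem now gives mild solutions for constant inputs. Iterating \eqref{res} with $h=t/k$ and letting $k\to\infty$ proves \eqref{incr} for such inputs. Concatenation extends it to step inputs. By \eqref{incr}, step functions that converge in $L^p_{\rm loc}$ produce solutions that converge locally uniformly. This proves well-posedness, and \eqref{incr} in general.

Finally, let $\Theta=I$. Then $\cA=\cA_0$ is linear, densely defined and has nonexpansive resolvents. So it generates a $C_0$-semigroup $\cT$, which is uniformly exponentially stable by \eqref{incr}. Put $\cD_0=D_0(I-PD_0)^{-1}$. Then $\cA_yz=\cA(z-\cD_0y)$, so the solution for constant $y=Ku$ is
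\[
\cT(t)z_0+(I-\cT(t))\cD_0y=\cT(t)z_0+\int_0^t\cT_{-1}(t-s)(-\cA_{-1}\cD_0)y\dd s .
\]
Here the subscript $-1$ denotes the extension to the extrapolation space of $\cA$ \cite[Sect.~II.5]{EN}. The integral formula extends to all inputs by concatenation and density.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:signed}}

The following lemma is the central step. It uses neither positivity nor stability.

\begin{lemma}\label{lem:corr}
Suppose that \eqref{E} holds with $w_0=1$ for all $z\in D(A)$, and put $\lambda=\omega+1$. For every $\bz\in D(\tA)^n$ and every sufficiently small $h>0$, there is $\be\in D(A)^n$ such that
\begin{equation}\label{corr}
\|\be\|^p+\|P\be\|^p\le\int g_h(\bz)_-\dd\mu
\qquad\text{and}\qquad
d(\bz-\be)_-\le\lambda|\be| .
\end{equation}
\end{lemma}

\begin{proof}
Put $h'=h/(1+h\lambda)$. For $\zeta\in D(A)$, we use $(1+h\lambda)^p\ge1+h\lambda$, then \eqref{conv}, and then \eqref{E}, to get
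\begin{equation}\label{c1}
\begin{aligned}
\|(1+h\lambda)\zeta-hA\zeta\|^p&\ge(1+h\lambda)\|\zeta-h'A\zeta\|^p\\
&\ge(1+h\lambda)\|\zeta\|^p-h\dot V_1(\zeta)
\ge(1+h)\|\zeta\|^p+h\|P\zeta\|^p .
\end{aligned}
\end{equation}
Summing over components, we get the same inequality for tuples. For small $h$, the inverse $J=((1+h\lambda)I-hA)^{-1}$ exists, and by \eqref{c1} it is a strict contraction on $X^n$.

Let $\bx=\bz-h\tA\bz$, and define $\Phi:X^n\to X^n$ by
\[
\Phi(\be)=\big(|\bx|-|\bz-\be|\big)_+\,\frac{\bx}{|\bx|},
\]
with value $0$ where $\bx=0$. This map is nonexpansive, so $J\Phi$ has a fixed point $\be$. It lies in $D(A)^n$ and satisfies
\begin{equation}\label{c2}
(1+h\lambda)\be-hA\be=\Phi(\be).
\end{equation}

We claim that, pointwise,
\begin{equation}\label{c3}
|\Phi(\be)|^p\le|\be|^p+\big(|\bx|^p-|\bz|^p\big)_+ .
\end{equation}
By definition and the triangle inequality, $|\Phi(\be)|\le|\bx|$ and $|\Phi(\be)|\le(|\bx|-|\bz|+|\be|)_+$. At each point, one of the following cases applies.
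\begin{itemize}
\item If $|\bx|\le|\bz|$, then $|\Phi(\be)|\le|\be|$.
\item If $|\be|\ge|\bz|$, then $|\Phi(\be)|^p\le|\bx|^p\le|\be|^p+|\bx|^p-|\bz|^p$.
\item If $|\be|<|\bz|<|\bx|$, put $\tau=|\bx|-|\bz|$. The function $t\mapsto(t+\tau)^p-t^p$ is nondecreasing on $[0,\infty)$, so
$|\Phi(\be)|^p-|\be|^p\le(|\be|+\tau)^p-|\be|^p\le|\bx|^p-|\bz|^p$.
\end{itemize}
This proves \eqref{c3}. Its last term equals $h\,g_h(\bz)_-$. Combining \eqref{c1}, \eqref{c2} and \eqref{c3}, we obtain
\[
(1+h)\|\be\|^p+h\|P\be\|^p\le\|\be\|^p+h\int g_h(\bz)_-\dd\mu,
\]
which is the first part of \eqref{corr}.

For the second part, let $\bz'=\bz-\be$. By \eqref{c2},
\[
\bz'-h\tA\bz'=\bx-\Phi(\be)+h\lambda\be .
\]
Moreover, $|\bx-\Phi(\be)|=\min\{|\bx|,|\bz'|\}\le|\bz'|$. Hence $d(\bz')\ge d_h(\bz')\ge-\lambda|\be|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
Assume (E) and (S). By Remark~\ref{rem:norm} we may take $w_0=1$. Fix $\bz\in D(\tA)^n$, take $\be$ from Lemma~\ref{lem:corr}, and apply (S) to $\bz-\be$. Since $G\be=0$, we get
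\[
\|\bz\|+\|G\bz\|\le\big(1+(\omega+1)M\big)\|\be\|+M\|P\be\|+M\big\|(|G\bz|-|P\bz|)_+\big\| .
\]
We estimate the first two norms on the right by \eqref{corr}. For the third we use $(s-t)_+^p\le(s^p-t^p)_+$, valid for $s,t\ge0$. Letting $h\to0$, we find, with $C=(1+(\omega+3)M)^p$,
\begin{equation}\label{dual}
\|\bz\|^p+\|G\bz\|^p\le C\Big(\int g(\bz)_-\dd\mu+\int\big(|G\bz|^p-|P\bz|^p\big)_+\dd\nu\Big).
\end{equation}

For $z\in D(\tA)$, put $c_z=\|z\|^p+\|Gz\|^p$. Let $\phi_z\in L^1(\Omega\sqcup\Sigma)$ be equal to $-g(z)$ on $\Omega$ and to $|Gz|^p-|Pz|^p$ on $\Sigma$. Given $z_1,\dots,z_n$ and $t_1,\dots,t_n\ge0$, apply \eqref{dual} to the tuple $(t_k^{1/p}z_k)_k$. By \eqref{gsum}, the result is
\[
\sum_kt_kc_{z_k}\le C\int\Big(\sum_kt_k\phi_{z_k}\Big)_+ .
\]
Lemma~\ref{lem:sep} therefore provides weights $0\le w_1,m_1\le C$ such that
\begin{equation}\label{nonc}
\dot V_{w_1}(z)+\|z\|^p+\|Gz\|^p\le\|Gz\|_{m_1}^p-\|Pz\|_{m_1}^p,\qquad z\in D(\tA).
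\end{equation}
On the other hand, \eqref{E} implies
\[
\dot V_1(z)-\omega\big(\|z\|^p+\|Gz\|^p\big)\le\|Gz\|^p-\|Pz\|^p .
\]
Multiply this by $\frac1{2\omega}$ and add it to \eqref{nonc}. We obtain \eqref{L} with $w=w_1+\frac1{2\omega}$, $m=m_1+\frac1{2\omega}$ and $\eps=\frac12$.

Conversely, assume \eqref{L} with $w,m\le\bar c$. We have already seen that (E) follows. Let $Q^p=\|\bz\|^p+\|G\bz\|^p$. Sum \eqref{L} over the components of $\bz$, and use \eqref{gsum}, the inequality $s^p-t^p\le ps^{p-1}(s-t)_+$, and H\"older's inequality. This gives
\[
\eps Q^p\le p\,\bar c\,Q^{p-1}\Big(\|d(\bz)_-\|+\big\|(|G\bz|-|P\bz|)_+\big\|\Big).
\]
So (S) holds with $M=2p\bar c/\eps$.
\end{proof}

\begin{remark}
The proof of \eqref{nonc} uses \eqref{E} only on $\ker G$. Bounded, possibly noncoercive, weights therefore exist without any energy estimate for the boundary input. This matters for Dirichlet inputs in parabolic equations.
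\end{remark}

For positive systems, (S) will follow from a comparison with the stationary problem.

\begin{lemma}\label{lem:kato}
Let the system be positive with $s(A)<0$, and put $R=R(0,A)$. For every $\bz\in D(\tA)^n$,
\[
|\bz|\le R\,d(\bz)_-+D_0|G\bz|,\qquad |P\bz|\le PR\,d(\bz)_-+PD_0|G\bz| .
\]
\end{lemma}

\begin{proof}
Fix $h>0$ and put $f=d_h(\bz)_-$, so that $|\bz-h\tA\bz|\le|\bz|+hf$. By \eqref{step} and \eqref{vec},
\begin{equation}\label{k1}
|\bz|\le J_h(|\bz|+hf)+D_{1/h}|G\bz|,\qquad
|P\bz|\le PJ_h(|\bz|+hf)+PD_{1/h}|G\bz| .
\end{equation}
The function $\zeta=Rf+D_0|G\bz|$ satisfies $\tA\zeta=-f$ and $G\zeta=|G\bz|$. So \eqref{step} gives
\begin{equation}\label{k2}
\zeta=J_h(\zeta+hf)+D_{1/h}|G\bz| .
\end{equation}
Subtracting, we get $(I-J_h)(|\bz|-\zeta)\le0$. By the resolvent identity, $I-J_h$ has the positive inverse $I+h^{-1}R$. Hence $|\bz|\le\zeta$. Inserting this in the second inequality of \eqref{k1} and using \eqref{k2}, we get $|P\bz|\le P\zeta$. It remains to let $h\to0$: then $f\to d(\bz)_-$ in $X$, and $R$ and $PR$ are bounded.
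\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a)$\Rightarrow$(b). For $\bz\in D(\tA)^n$, put $f=d(\bz)_-$ and $y=(|G\bz|-|P\bz|)_+$. Lemma~\ref{lem:kato} gives $(I-PD_0)|G\bz|\le PRf+y$. Since $(I-PD_0)^{-1}\ge0$,
\[
|G\bz|\le(I-PD_0)^{-1}(PRf+y),\qquad |\bz|\le Rf+D_0|G\bz| .
\]
Thus (S) holds with the constant $M$ in \eqref{M}. Theorem~\ref{thm:signed} gives a Lyapunov pair, with the stated bounds if $w_0=1$. In that case $a=1/(2\bar c)$ and $2b\le(2p\bar c)^p$, so \eqref{iss} follows from \eqref{incr} with $\hat z=0$.

(b)$\Rightarrow$(a) and (b)$\Rightarrow$(c). Condition (E) follows from \eqref{L}. The other assertions are contained in Lemma~\ref{lem:open} and Theorem~\ref{thm:wp}.

(c)$\Rightarrow$(a). This implication is essentially known \cite{EZZL,EM}, and we include a short proof. For $\lambda\ge\max\{\lambda_1,0\}$ we have $r(PD_\lambda)<1$, so $\cD_\lambda:=D_\lambda(I-PD_\lambda)^{-1}$ is positive. It satisfies $\tA\cD_\lambda=\lambda\cD_\lambda$ and $(G-P)\cD_\lambda=I$. Consequently,
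\[
R(\lambda,\cA)=R(\lambda,A)+\cD_\lambda PR(\lambda,A)\ge R(\lambda,A)\ge0 .
\]
By Euler's formula, the semigroup generated by $\cA$ dominates $T$. Hence $s(A)<0$ and $R(0,\cA)\ge0$.

Fix such a $\lambda$. The positive operator $\cD=\cD_\lambda+\lambda R(0,\cA)\cD_\lambda$ satisfies $\tA\cD=0$ and $(G-P)\cD=I$. Therefore $\cD=D_0G\cD$, and $G\cD=I+P\cD$ is a positive right inverse of $I-PD_0$. Moreover, $I-PD_0$ is injective: if $y=PD_0y$, then $D_0y\in\ker\cA=\{0\}$, and so $y=0$. It follows that $r(PD_0)<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:brl} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:brl}]
Assume (b). Then (E) holds with $w_0=w$, and $s(A)<0$ as in Lemma~\ref{lem:open}. Taking $z=D_0y$ gives $\|PD_0y\|^p\le(\gamma^p-\eps)\|y\|^p$.

Now assume (a), with $w_0=1$. Lemmas~\ref{lem:corr} and~\ref{lem:kato} do not use that $P$ takes values in $Y$. Apply the second lemma to $\bz-\be$, with $\be$ from the first, and let $h\to0$. Writing $\Delta=\int g(\bz)_-\dd\mu$ and $\lambda=\omega+1$, we get
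\begin{align*}
\|\bz\|&\le\|D_0\|\,\|G\bz\|+(1+\lambda\|R\|)\Delta^{1/p},\\
\|P\bz\|&\le\|PD_0\|\,\|G\bz\|+(1+\lambda\|PR\|)\Delta^{1/p}.
\end{align*}
Choose $\theta,\eps>0$ such that
\[
(1+\theta)\|PD_0\|^p+2\eps\big(1+(1+\theta)\|D_0\|^p\big)\le\gamma^p .
\]
We have $(s+t)^p\le(1+\theta)s^p+C_\theta t^p$ for $s,t\ge0$. So there is a constant $C$, independent of $n$ and $\bz$, with
\[
\|P\bz\|^p-\gamma^p\|G\bz\|^p+2\eps\big(\|\bz\|^p+\|G\bz\|^p\big)\le C\Delta .
\]
The left-hand side is a sum over the components of $\bz$. As in the proof of Theorem~\ref{thm:signed}, Lemma~\ref{lem:sep} with $\phi_z=-g(z)$ gives a weight $0\le w_1\le C$ such that
\[
\dot V_{w_1}(z)+2\eps\big(\|z\|^p+\|Gz\|^p\big)\le\gamma^p\|Gz\|^p-\|Pz\|^p .
\]
Adding $\eps/\omega$ times \eqref{E} proves (b) with $w=w_1+\eps/\omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The operator $B=(A-\alpha)/(p(\kappa-\alpha))$ has negative spectral bound and generates a positive semigroup of norm at most $e^{t/p}$. Hence $\|z-hBz\|\ge(1-h/p)\|z\|$ for $z\in D(B)$ and small $h>0$. It follows that the system $\tA=B$, $Y=\{0\}$ satisfies (E) with $w_0=1$ and $\omega=1$.

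In \eqref{M} we then have $M=\|B^{-1}\|=p(\kappa-\alpha)\|R(\alpha,A)\|$, and (S) holds with this constant by Lemma~\ref{lem:kato}. Theorem~\ref{thm:signed} gives a weight between $\frac12$ and $\frac12+(1+4M)^p$. By Theorem~\ref{thm:wp}, the semigroup generated by $B$ is contractive for this weight. Doubling the weight and rescaling time completes the proof.
\end{proof}

\section{Application: kinetic transport networks}\label{sec:app}

Consider a countable set $\mathcal J$ of edges with lengths $l_j\in(0,\infty)$. The velocities range over $[v_{\min},v_{\max}]$, where $0<v_{\min}<v_{\max}<\infty$, and the delays are at most $\tau\in(0,\infty)$. Put $\cV=L^p(v_{\min},v_{\max})$ and
\[
X^{\mathsf e}=\Big(\bigoplus_{j\in\mathcal J}L^p(0,l_j;\cV)\Big)_{\ell^p},\qquad Y_0=\ell^p(\mathcal J;\cV),\qquad X^o=L^p(-\tau,0;Y_0).
\]
The densities $z_j(t,x,v)$ satisfy
\begin{equation}\label{net}
\begin{cases}
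\partial_tz_j=-v\,\partial_xz_j-q_j(x,v)z_j+(\cS z)_j,& 0<x<l_j,\\[2pt]
z_i(t,0,\cdot)=\displaystyle\sum_{j\in\mathcal J}N_{ij}L_j\varphi_j(t)+u_i(t),& i\in\mathcal J.
\end{cases}
\end{equation}
Here $\varphi_j(t)(\theta)=z_j(t+\theta,l_j,\cdot)$, for $\theta\in[-\tau,0]$, is the history of the outflow, and $u(t)\in Y_0$. The operator $\cS$ describes scattering inside the edges, $L_j$ describes delayed scattering at the junction, and $N$ is the routing matrix.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $\bar q:=\sup_j\|q_j\|_\infty<\infty$, $\cS\in\cL(X^{\mathsf e})$, and $N$ is bounded on $\ell^p(\mathcal J)$, hence on $Y_0$.
\item[(ii)] Each $L_j:C([-\tau,0];\cV)\to\cV$ is linear and satisfies $\|L_j\varphi\|\le\int\|\varphi(\theta)\|\dd\varrho_j(\theta)$. Here the $\varrho_j$ are positive measures on $[-\tau,0]$ with $\bar\varrho:=\sup_j\varrho_j([-\tau,0])<\infty$.
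\end{itemize}
\end{assumption}

The model of \cite[Sect.~5]{EZZL} corresponds to $p=1$, $\cS=0$, lengths bounded above and below, and
\[
L_j\varphi=\frac1v\int_{-\tau}^0\mathrm d\eta_j(\theta)\int_{v_{\min}}^{v_{\max}}\beta_j(v,v')\,v'\varphi(\theta,v')\dd v' .
\]
In that case $\varrho_j$ is a fixed multiple of the variation measure of $\eta_j$.

To put \eqref{net} in the form \eqref{sys}, take the $\ell^p$ sums $X=X^{\mathsf e}\times X^o$ and $Y=Y_0\times Y_0$. Both are $L^p$ spaces. Write $f(l)=(f_j(l_j,\cdot))_j$, and set $\Theta=I$, $Ku=(u,0)$, and
\[
\tA(f,\varphi)=(-v\partial_xf-qf+\cS f,\ \partial_\theta\varphi),\quad
G(f,\varphi)=(f(0),\varphi(0)),\quad
P(f,\varphi)=(NL\varphi,f(l)),
\]
where $L=\operatorname{diag}(L_j)$. The domain of $\tA$ consists of the pairs with $\partial_xf\in X^{\mathsf e}$, $f(0)\in Y_0$ and $\partial_\theta\varphi\in X^o$.

Let $A_{\mathsf e}$ be the operator $-v\partial_x-q+\cS$ with $f(0)=0$. For $\lambda>s(A_{\mathsf e})$ and $y\in Y_0$, let $f$ solve $(\lambda+v\partial_x+q-\cS)f=0$ with $f(0)=y$, and define
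\[
\cF_\lambda y=f(l),\qquad L^\lambda y=L(\theta\mapsto e^{\lambda\theta}y).
\]
If $s(A_{\mathsf e})<0$, the static gain of one passage through the network is $\Lambda=NL^0\cF_0$.

\begin{theorem}\label{thm:net}
Let Assumption~\ref{ass} hold, and let $\cS$, $N$ and all $L_j$ be positive. Then \eqref{net} has a Lyapunov pair if and only if
\begin{equation}\label{netsgc}
s(A_{\mathsf e})<0\qquad\text{and}\qquad r(\Lambda)<1 .
\end{equation}
In this case the network is well-posed and exponentially $L^q$-ISS for all $q\in[p,\infty]$, and it has an ISS Lyapunov functional
\[
\sum_{j}\int_0^{l_j}\!\!\int w_j(x,v)|z_j(t,x,v)|^p\dd v\dd x
+\sum_j\int_{-\tau}^0\!\int\tilde w_j(\theta,v)|z_j(t+\theta,l_j,v)|^p\dd v\dd\theta
\]
whose weights lie between two positive constants independent of $j$. If $\inf_jl_j>0$, then \eqref{netsgc} is also necessary for $\cA$ to generate a uniformly exponentially stable semigroup, and hence for exponential ISS.
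\end{theorem}

\begin{remark}
If $\cS=0$ and $\sup_jl_j<\infty$, then $s(A_{\mathsf e})=-\infty$, and $\cF_0$ multiplies the $j$th component by $\exp(-\frac1v\int_0^{l_j}q_j\dd x)$. For $p=1$ this gives the criterion of \cite[Thm.~5.1]{EZZL}, with the factors of $\Lambda$ ordered as in the transmission condition.

The proof given there uses the inverse estimate asserted in \cite[Lem.~A.1]{EZZL}, which does not hold for this model. Indeed, if $f\ge0$ is supported within distance $\delta$ of the end of an edge, then its uncoupled orbit vanishes after time $\delta/v_{\min}$. So $\|R(\lambda,A_{\mathsf e})f\|=O(\delta)\|f\|$ for each fixed $\lambda$. The proof below does not use that estimate.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:net}]
By Lemma~\ref{lem:net}, conditions (H1), (H2) and (E) hold. We have $A=\operatorname{diag}(A_{\mathsf e},A_o)$, where $A_o$ generates a nilpotent shift, so $s(A)=s(A_{\mathsf e})$. The operator $A_{\mathsf e}$ is a bounded positive perturbation of the generator of a positive weighted shift, so $T$ is positive. The operator $P$ is positive as well.

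For large $\lambda$, we have $D_\lambda(y,y')=(f^0+R(\lambda,A_{\mathsf e})\cS f^0,\ e^{\lambda\theta}y')$, where
\[
f^0_j(x,v)=\exp\Big(-\frac1v\int_0^x(\lambda+q_j(s,v))\dd s\Big)y_j(v).
\]
Thus $D_\lambda\ge0$, and the system is positive. For $\lambda>s(A_{\mathsf e})$,
\[
PD_\lambda=\begin{pmatrix}0&NL^\lambda\\ \cF_\lambda&0\end{pmatrix},
\qquad\text{so}\qquad r(PD_\lambda)^2=r(NL^\lambda\cF_\lambda).
\]
Hence \eqref{netsgc} is equivalent to \eqref{SGC}. All assertions except the last now follow from Theorems~\ref{thm:wp} and~\ref{thm:main}.

Suppose that $\underline l=\inf_jl_j>0$. For $\lambda>\bar q$,
\[
\|f^0(l)\|\le e^{-(\lambda-\bar q)\underline l/v_{\max}}\|y\|,\qquad
\|f^0\|^p\le\frac{v_{\max}}{p(\lambda-\bar q)}\|y\|^p .
\]
The operators $PR(\lambda,A)$ are positive and decreasing, so they stay bounded as $\lambda\to\infty$. Therefore $\|\cF_\lambda\|\to0$. Since $\|L^\lambda\|\le\bar\varrho$, we get $r(PD_\lambda)\to0$. The implication (c)$\Rightarrow$(a) of Theorem~\ref{thm:main} completes the proof.
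\end{proof}

Lemma~\ref{lem:net} needs no sign conditions. So for data of arbitrary sign, Theorem~\ref{thm:signed} shows that \eqref{net} has a Lyapunov pair exactly when (S) holds. Two further examples indicate the scope of (E).

\begin{example}[Diffusion networks]
Let $X=\ell^2(\mathcal J;L^2(0,1))$ and $Y=\ell^2(\mathcal J;\R^2)$. On $\ell^2(\mathcal J;H^2(0,1))$, put
\[
(\tA z)_j=z_j''-k_j^2z_j,\qquad (Gz)_j=(-z_j'(0),z_j'(1)),\qquad Pz=N\operatorname{tr}z .
\]
Here $(\operatorname{tr}z)_j=(z_j(0),z_j(1))$, $0<\inf k_j\le\sup k_j<\infty$, and $N\in\cL(Y)$ is positive. Integration by parts gives $\dot V_1(z)\le-2\|z'\|^2+2\|\operatorname{tr}z\|\,\|Gz\|$. The trace inequality $\|\operatorname{tr}z\|^2\le\theta\|z'\|^2+C_\theta\|z\|^2$, with small $\theta$, then gives (E). The system is positive by the maximum principle, and $s(A)=-\inf k_j^2<0$. Solving the stationary problem, we find that a Lyapunov pair exists if and only if
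\[
r\big(N\operatorname{diag}(H_j)\big)<1,\qquad
H_j=\frac1{k_j\sinh k_j}\begin{pmatrix}\cosh k_j&1\\1&\cosh k_j\end{pmatrix}.
\]
\end{example}

\begin{example}[Condition (E) cannot be omitted]\label{ex:noE}
Let $p>1$ and $Y=\{0\}$. On $\ell^p$, let $A$ be the direct sum of the blocks
\[
\begin{pmatrix}-k&0\\k&-1\end{pmatrix},\qquad k\ge2 .
\]
It generates a positive semigroup with $\|T(t)\|\le3e^{-t}$. Suppose that $c^{-1}\le w\le c$, and choose $\delta>0$ with $c^2\delta^{p-1}\le\frac12$. Let $z$ equal $(\delta,1)$ in the $k$th block and vanish elsewhere. If $w',w''$ are the weights in that block, then
\[
\dot V_w(z)=p\big(-w'k\delta^p+w''(k\delta-1)\big)\ge p\,w''\big(\tfrac12k\delta-1\big).
\]
This tends to infinity with $k$, while $V_w(z)$ stays bounded. So (E) fails, and there is no Lyapunov pair.
\end{example}

\appendix
\section{Technical lemmas}\label{sec:tech}

The first lemma is a standard separation argument; compare \cite{Maurey}.

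\begin{lemma}\label{lem:sep}
Let $\Xi$ be a $\sigma$-finite measure space, let $C\ge0$, and let $(\phi_i,c_i)_{i\in\mathcal I}$ be a family in $L^1(\Xi)\times\R$. Suppose that $\sum t_ic_i\le C\int(\sum t_i\phi_i)_+$ for all finitely supported families $t_i\ge0$. Then there is $\chi\in L^\infty(\Xi)$ with $0\le\chi\le C$ and $c_i\le\int\chi\phi_i$ for all $i$.
\end{lemma}

\begin{proof}
The set $\{0\le\chi\le C\}$ is weak$^*$ compact, and each constraint is weak$^*$ closed. So we may assume that $\mathcal I=\{1,\dots,n\}$. The vectors $(\int\chi\phi_i-c_i)_i$ form a compact convex subset of $\R^n$. If this set does not meet $[0,\infty)^n$, strict separation gives $t\in[0,\infty)^n$ with $\sum t_i(\int\chi\phi_i-c_i)<0$ for every $\chi$. The choice $\chi=C\,\mathbf 1_{\{\sum t_i\phi_i>0\}}$ contradicts the hypothesis.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $p=1$, and let $(\tA,G,P)$ be a positive system satisfying {\rm(H1)} and {\rm(H2)}. Suppose that $\|R(\lambda,A)x\|\ge c\|x\|$ for some $\lambda>s(A)$, some $c>0$, and all $x\ge0$. Then {\rm(E)} holds.
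\end{lemma}

\begin{proof}
Let $w_0\in L^\infty(\Omega)$ represent the functional $x\mapsto\int R(\lambda,A)x\dd\mu+\int PR(\lambda,A)x\dd\nu$. Then $w_0\ge c$. For $0\le\zeta\in D(\tA)$, evaluate this functional at $\lambda\zeta-\tA\zeta$, and use $R(\lambda,A)(\lambda\zeta-\tA\zeta)=\zeta-D_\lambda G\zeta$. With $\beta=\|D_\lambda\|+\|PD_\lambda\|$, we get
\[
\int w_0\tA\zeta\dd\mu+\|P\zeta\|\le\lambda V_{w_0}(\zeta)+\beta\|G\zeta\| .
\]
Given $z\in D(\tA)$ and small $h>0$, put $x=z-h\tA z$ and $\zeta=J_h|x|+D_{1/h}|Gz|$. Then $h\tA\zeta=\zeta-|x|$, and \eqref{step} gives $\zeta\ge|z|$ and $P\zeta\ge|Pz|$. If $h\lambda<1$, it follows that
\[
(1-h\lambda)V_{w_0}(z)+h\|Pz\|\le V_{w_0}(z-h\tA z)+h\beta\|Gz\| .
\]
Rearranging, dividing by $h$ and letting $h\to0$ gives \eqref{E} with $\omega=\max\{1,\lambda,\beta\}$.
\end{proof}

\begin{lemma}\label{lem:net}
Under Assumption~\ref{ass}, the operators of Section~\ref{sec:app} are well defined and satisfy {\rm(H1)}, {\rm(H2)} and {\rm(E)}.
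\end{lemma}

\begin{proof}
Let $(f,\varphi)\in D(\tA)$. Since $\|f_j(l_j)\|^p\le\|f_j(0)\|^p+p\|f_j\|^{p-1}\|\partial_xf_j\|$, we have $f(l)\in Y_0$. The Sobolev embedding on $[-\tau,0]$, applied to each component, gives $L\varphi\in Y_0$. So $P$ is well defined. The operator $A$ is a bounded perturbation of a direct sum of shift generators, which proves (H1). The pair $(e^{-x}y,y')$ lies in $D(\tA)$ and is mapped by $G$ to $(y,y')$, which proves (H2).

On the edges, take $w_0=1/v_{\min}$, and put $B=\cS-q$. There $g\le-v\,\partial_x|f|^p+p|f|^{p-1}|Bf|$. This also holds for $p=1$, because $\partial_xf=0$ almost everywhere on $\{f=0\}$. So the edges contribute to $\dot V_{w_0}$ at most
\[
\frac{v_{\max}}{v_{\min}}\|f(0)\|^p-\|f(l)\|^p+\frac{p\|B\|}{v_{\min}}\|f\|^p .
\]
On the $j$th history interval, take $w_0(\theta)=1+k\varrho_j([-\tau,\theta])$, where $k=\|N\|^p\bar\varrho^{\,p-1}$. There $g=\partial_\theta|\varphi_j|^p$, and Fubini's theorem gives
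\[
\int_{-\tau}^0w_0(\theta)\,\partial_\theta\|\varphi_j(\theta)\|^p\dd\theta
\le(1+k\bar\varrho)\|\varphi_j(0)\|^p-k\int\|\varphi_j(\theta)\|^p\dd\varrho_j(\theta).
\]
By H\"older's inequality, $\|NL\varphi\|^p\le k\sum_j\int\|\varphi_j\|^p\dd\varrho_j$. Adding these estimates gives \eqref{E} with
\[
\omega=\max\Big\{\frac{v_{\max}}{v_{\min}},\ p\|B\|,\ 1+\|N\|^p\bar\varrho^{\,p}\Big\}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BM} P. Bachmann and A. Mironchenko, Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems, arXiv:2611.12601.
\bibitem{BHK} J. A. Ball, S. ter Horst and M. Kurula, The infinite-dimensional standard and strict bounded real lemmas in continuous time: the storage function approach, arXiv:2109.05495.
\bibitem{BE} A. Barbieri and K.-J. Engel, On structured perturbations of positive semigroups, arXiv:2405.18947.
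\bibitem{BBP} G. P. Barker, A. Berman and R. J. Plemmons, Positive diagonal solutions to the Lyapunov equations, \emph{Linear Multilinear Algebra} 5 (1978), 249--256.
\bibitem{BC11} G. Bastin and J.-M. Coron, On boundary feedback stabilization of non-uniform linear $2\times2$ hyperbolic systems over a bounded interval, \emph{Systems Control Lett.} 60 (2011), 900--906.
\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.
\bibitem{BFR} A. B\'atkai, M. Kramar Fijav\v z and A. Rhandi, \emph{Positive Operator Semigroups}, Birkh\"auser, 2017.
\bibitem{CL} M. G. Crandall and T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, \emph{Amer. J. Math.} 93 (1971), 265--298.
\bibitem{EM} Y. El Gantouh and M. Mahinzaeim, Exponential stability of abstract boundary-coupled positive systems, arXiv:2606.23549.
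\bibitem{EZZ} Y. El Gantouh, J. Zheng and G. Zhu, Well-posedness of boundary control systems and application to ISS for coupled heat equations with boundary disturbances and delays, arXiv:2603.12029.
\bibitem{EZZL} Y. El Gantouh, J. Zheng, G. Zhu and D. Li, A spectral-based ISS small-gain theorem for boundary control systems with infinite couplings, arXiv:2604.11031.
\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{GM} J. Gl\"uck and A. Mironchenko, Stability criteria for positive semigroups on ordered Banach spaces, \emph{J. Evol. Equ.} 25 (2025).
\bibitem{Greiner} G. Greiner, Perturbing the boundary conditions of a generator, \emph{Houston J. Math.} 13 (1987), 213--229.
\bibitem{KMSNZ} C. Kawan, A. Mironchenko, A. Swikir, N. Noroozi and M. Zamani, A Lyapunov-based small-gain theorem for infinite networks, \emph{IEEE Trans. Automat. Control} 66 (2021), 5830--5844.
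\bibitem{Maurey} B. Maurey, Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$, \emph{Ast\'erisque} 11 (1974).
\bibitem{MT} A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, \emph{J. Math. Systems Estim. Control} 3 (1993), 301--319.
\bibitem{MMP} P. Michel, S. Mischler and B. Perthame, General relative entropy inequality: an illustration on growth models, \emph{J. Math. Pures Appl.} 84 (2005), 1235--1260.
\bibitem{MKG} A. Mironchenko, C. Kawan and J. Gl\"uck, Nonlinear small-gain theorems for input-to-state stability of infinite interconnections, \emph{Math. Control Signals Systems} 33 (2021), 573--615.
\bibitem{MS} A. Mironchenko and F. Schwenninger, Coercive quadratic converse ISS Lyapunov theorems for linear analytic systems, arXiv:2303.15093.
\bibitem{Rantzer} A. Rantzer, On the Kalman--Yakubovich--Popov lemma for positive systems, \emph{IEEE Trans. Automat. Control} 61 (2016), 1346--1349.
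\bibitem{Shamma} J. S. Shamma, Robust stability with time-varying structured uncertainty, \emph{IEEE Trans. Automat. Control} 39 (1994), 714--724.
\bibitem{Sontag} E. D. Sontag, Smooth stabilization implies coprime factorization, \emph{IEEE Trans. Automat. Control} 34 (1989), 435--443.
\bibitem{TL} T. Tanaka and C. Langbort, The bounded real lemma for internally positive systems and H-infinity structured static state feedback, \emph{IEEE Trans. Automat. Control} 56 (2011), 2218--2223.
\bibitem{Weis} L. Weis, The stability of positive semigroups on $L_p$ spaces, \emph{Proc. Amer. Math. Soc.} 123 (1995), 3089--3094.
\end{thebibliography}

\end{document}
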